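# Linear inverse problems with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian linear regression with an arbitrary fixed design and an arbitrary norm as loss, and we determine how much can be lost by not knowing the variance. For convex parameter sets and for $\ell_q$-balls, only a constant factor is lost. A single estimator attains the known-variance minimax risk at all noise levels, with a constant that does not depend on the dimensions, the design or the norm. For exactly sparse vectors, the same holds at high confidence after doubling the sparsity. More generally, oracle inequalities obtained with known variance carry over as soon as the variance can be estimated within a constant factor. In expectation, the worst-case price under exact sparsity is of order $\log n$. The proofs do not require knowing the minimax risks.

## 1. Introduction

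We observe
$$Y=\mathbf X\beta_0+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),$$
where $\mathbf X$ is a known $n\times p$ matrix, and both $\beta_0\in\mathbb R^p$ and $\sigma>0$ are unknown. No assumption is made on $\mathbf X$.

Giraud, Huet and Verzelen [9] ask whether one can estimate as accurately without the variance as with it. They give an answer for the prediction of $\mathbf X\beta_0$, relative to the minimax risk of the least favorable design. They largely set aside the inverse problem, the recovery of $\beta_0$ itself, for lack of results. We answer their question for each design and each norm.

### 1.1. Structural assumptions

We work with two kinds of parameter sets.

**Convexity and approximate sparsity.** Let $0<q\le1$. A set $\Theta\subset\mathbb R^p$ is *$q$-convex* if $a\beta+a'\beta'\in\Theta$ whenever $\beta,\beta'\in\Theta$, $a,a'\ge0$ and $a^q+a'^q\le1$. Every convex set is $1$-convex after a translation, which covers ellipsoids and shape constraints. For $q<1$, examples are the $\ell_q$-balls for the coordinates of $\beta$, for its group norms, or for its variations $\beta_{j+1}-\beta_j$.

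**Exact sparsity.** We write $\mathbf B[k]$ for the set of vectors with at most $k$ non-zero coordinates, or with at most $k$ non-zero groups, or with at most $k$ non-zero variations. In each case the sets $\mathbf B[k]$ are nested unions of linear spaces, and $\mathbf B[k]+\mathbf B[k]\subset\mathbf B[2k]$.

### 1.2. Statistical objectives

The error is measured by an arbitrary seminorm $\|\cdot\|$ on $\mathbb R^p$. The choices $\|\mathbf X\beta\|_2$, $\|\beta\|_2$ and $\|\beta\|_\infty$ correspond to prediction, to the inverse problem, and to the coordinatewise control used for variable selection. Estimators may use auxiliary randomness.

Our first benchmark is the minimax risk with known variance,
$$\mathbf R[\Theta,\sigma]=\inf_{\widehat\beta}\sup_{\beta_0\in\Theta}\mathbb E_{\beta_0,\sigma}\|\widehat\beta-\beta_0\|^2 .$$
Our second benchmark is the minimax radius $\mathbf r[k,\alpha]$. It is the smallest $r$ for which some estimator satisfies
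$$\sup_{\beta_0\in\mathbf B[k]}\mathbb P_{\beta_0,1}\big(\|\widehat\beta-\beta_0\|>r\big)\le\alpha .$$
By scaling, the radius at a known noise level $\sigma$ is $\sigma\,\mathbf r[k,\alpha]$. Both benchmarks refer to the given design and seminorm. We want to match them without knowing $\sigma$.

### 1.3. Earlier approaches

Existing results fall into three groups.

1. **Prediction.** Model selection with unknown variance is treated by Baraud, Giraud and Huet [2], and its limits for sparse vectors are found by Verzelen [24]. The closest result to ours is due to Neykov [20]. For a bounded convex set, direct observations and the Euclidean loss, he builds an estimator that is minimax up to a constant and does not use $\sigma$. His argument relies on local entropy, and it needs the loss to be the distance that governs testing.

2. **Pivotal procedures.** The square-root Lasso and its relatives [3, 6, 23] handle the sparse inverse problem without $\sigma$. Their optimality requires conditions of restricted-eigenvalue type.

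3. **Special inverse problems.** Spectral regularization with an unknown noise level is studied in [10, 12]. Linear and polyhedral estimates [7, 13] only need an upper bound on $\sigma$. They are proved to be near minimax for linear functionals and, in general up to logarithmic factors, for special sets and norms such as spectratopes.

In all these works a particular estimator is analyzed, and its risk is compared with an explicit benchmark. To our knowledge, no published result covers arbitrary designs and norms. For deterministic noise, the answer is known to be negative in ill-posed problems [1].

### 1.4. Why is an estimate of the variance not enough?

The laws $\mathcal N(0,\sigma^2I_n)$ and $\mathcal N(0,\sigma'^2I_n)$ are nearly singular as soon as $|\sigma'/\sigma-1|\gg n^{-1/2}$, and this accuracy is usually out of reach. An optimal estimator for $\sigma'$ therefore comes with no guarantee under $\sigma$. It may, for instance, read information about $\beta_0$ from $\|Y\|_2^2-n\sigma'^2$. Such information does change the minimax rates for signal detection [11] and for the estimation of $\|\beta_0\|_2$ [5]. Proposition 4.2 shows that it can also change them under a seminorm loss.

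### 1.5. Organization of the paper

Section 2 contains the result for $q$-convex sets. Section 3 gives a general transfer principle for oracle inequalities. Section 4 applies this principle to exact sparsity and shows that the resulting bounds are sharp. Section 5 discusses extensions, and the proofs are in the appendices. The letters $C$ and $c$ denote positive numerical constants, not necessarily the same at each occurrence.

## 2. Convex and approximately sparse classes

### 2.1. Minimax adaptation to the variance

**Theorem 2.1.** *For each $q\in(0,1]$ there is a constant $C_q$ with the following property. Take any $n$ and $p$, any design $\mathbf X$, any seminorm and any closed $q$-convex set $\Theta$. There exists an estimator $\widehat\beta$, not depending on $\sigma$, such that for all $\sigma>0$, $\beta_0\in\Theta$ and $t\ge1$,*
$$\mathbb E_{\beta_0,\sigma}\|\widehat\beta-\beta_0\|^2\le C_q\,\mathbf R[\Theta,\sigma]
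\qquad\text{and}\qquad
\mathbb P_{\beta_0,\sigma}\Big(\|\widehat\beta-\beta_0\|^2>C_q\,t^2\,\mathbf R[\Theta,\sigma]\Big)\le e^{-t^2}.$$

In particular, the variance is worth at most a universal constant in every convex linear inverse problem. The set $\Theta$ need not be bounded or symmetric. There is no restriction on the dimension, so the theorem also applies when $\Theta$ is so large that $\sigma$ cannot be estimated.

The estimator depends on $\Theta$, $\mathbf X$ and $\|\cdot\|$. It comes from the minimax theorem, and we make no claim about its computational cost.

### 2.2. How convexity is used

Suppose that an observation $Y$ has two plausible explanations, with parameters $\beta,\beta'$ and variances $s,s'$. We must show that $\beta-\beta'$ is small.

We add up infinitely many independent copies of this ambiguous observation, with random weights that decay geometrically. By $q$-convexity, the sum $Z$ is again an observation of a parameter in a multiple of $\Theta$. Given all the copies, the variance $S$ of $Z$ is a series with random signs, and its law turns out to have a regular density.

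Let $H(v)$ be the output of a known-variance estimator that receives $Z$ and is told that the variance is $v$. The two explanations of $Z+aY$ give
$$H\big(S+a^2(s-s')\big)-H(S)\approx a(\beta-\beta').$$
Increments of $H$ add up in $a^2$, whereas the right-hand side is linear in $a$. This forces $\beta-\beta'$ to be small.

Two ingredients have precedents elsewhere. Randomizing the weights is a known way to make a Bernoulli convolution absolutely continuous [21]. Testing a procedure on sums of inputs is the principle of the linearity test of [4].

## 3. A generic transfer of oracle inequalities

Many guarantees depend on the parameter, as in
$$\psi(\beta,\sigma)=\inf_{b\in\mathbb R^p}\big\{N(\beta-b)+\sigma\,w(\|b\|_0)\big\},\tag{3.1}$$
where $N$ is a seminorm and $w$ is non-decreasing. The only feature we use is that such a bound is stable under sums. Consider two functions $\psi,\varphi:\mathbb R^p\times(0,\infty)\to[0,\infty]$, with $\varphi$ non-decreasing in $\sigma$, such that
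$$\psi(\beta\pm\beta',\sigma)\le\varphi(\beta,\sigma)\vee\varphi(\beta',\sigma)\qquad\text{for all }\beta,\beta',\sigma.\tag{3.2}$$
For (3.1), one can take $\varphi(\beta,\sigma)=2\inf_b\{N(\beta-b)+\sigma w(2\|b\|_0)\}$.

**Theorem 3.1.** *Assume (3.2) and let $0<\alpha\le1/(16n)$. Suppose that for each $\sigma>0$ some estimator $f_\sigma$ satisfies $\mathbb P_{\beta,\sigma}(\|f_\sigma-\beta\|>\psi(\beta,\sigma))\le\alpha$ for all $\beta\in\mathbb R^p$.*

*(i) For each $\tau>0$ there is an estimator $\widetilde\beta_\tau$ such that, for all $\beta_0$ and all $\sigma\le\tau$,*
$$\mathbb P_{\beta_0,\sigma}\big(\|\widetilde\beta_\tau-\beta_0\|>6\,\varphi(\beta_0,15\tau)\big)\le\alpha^2/4 .$$

*(ii) Let $\widehat\sigma>0$ be any statistic, and let $\widehat\tau$ be the smallest element of $2^{\mathbb Z}$ that is at least $2\widehat\sigma$. For all $\beta_0$ and $\sigma$,*
$$\mathbb P_{\beta_0,\sigma}\big(\|\widetilde\beta_{\widehat\tau}-\beta_0\|>6\,\varphi(\beta_0,120\sigma)\big)\le\alpha^2+\mathbb P_{\beta_0,\sigma}\big(\widehat\sigma\notin[\sigma/2,2\sigma]\big).$$

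Nothing is assumed about the form of $f_\sigma$. Once $f_\sigma$ has been replaced by $\widetilde\beta_\tau$, a plug-in is valid even with a crude estimate of the variance computed from the same data.

## 4. Exact sparsity

### 4.1. Adaptation to the sparsity and to the variance

Call an integer $k^*\le n$ *moderate* if $\mathbf B[k^*]$ is a union of at most $e^{n/32}$ linear spaces of dimension at most $n/4$. For coordinate-sparsity this holds when $k^*\le p$ and $k^*\log(ep/k^*)\le n/32$. Up to the constant, this is the requirement of [9] that the setting is not ultra-high dimensional.

**Proposition 4.1.** *Take any design, any seminorm and $0<\alpha\le1/(16n)$.*

*(i) For each $k$ there is an estimator, not depending on $\sigma$, such that for all $\beta_0\in\mathbf B[k]$, $\sigma>0$ and $t\ge1$,*
$$\mathbb P_{\beta_0,\sigma}\big(\|\widehat\beta-\beta_0\|>Ct\sigma\,\mathbf r[2k,\alpha]\big)\le\alpha e^{-t^2}.$$

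*(ii) If $k^*$ is moderate, there is an estimator, depending neither on $k$ nor on $\sigma$, such that for all $k\le k^*$, $\beta_0\in\mathbf B[k]$ and $\sigma>0$,*
$$\mathbb P_{\beta_0,\sigma}\big(\|\widehat\beta-\beta_0\|>C\sigma\,\mathbf r[2k,\alpha]\big)\le\alpha+2e^{-n/32}.$$

*(iii) For each $k$ there is an estimator, not depending on $\sigma$, such that for all $\sigma>0$,*
$$\sup_{\beta_0\in\mathbf B[k]}\mathbb E_{\beta_0,\sigma}\|\widehat\beta-\beta_0\|^2\le C\log(2n)\,\mathbf R[\mathbf B[2k],\sigma].$$

At high confidence, the picture drawn in [9] for prediction thus extends to all norms, and it holds design by design. No restricted-eigenvalue condition appears. A restriction on $k^*$ is needed for simultaneous adaptation, already for prediction [9, Proposition 2.2].

### 4.2. Theoretical limits

Compared with Theorem 2.1, Proposition 4.1 doubles the sparsity, and it loses a factor $\log n$ in expectation. Neither loss can be avoided.

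**Proposition 4.2.** *Consider coordinate-sparsity. For every $n\ge C$ there exist an integer $p$ with $\log p\le Cn^{2/3}\log n$, a Euclidean seminorm, and two $n\times p$ designs $\mathbf X$ and $\mathbf X'$ with the following properties. For both designs, every estimator not depending on $\sigma$ satisfies*
$$\sup_{\beta_0\in\mathbf B[1],\ \sigma\in[1-n^{-1/4},\,1]}\mathbb P_{\beta_0,\sigma}\big(\|\widehat\beta-\beta_0\|^2\ge c\log n\big)\ge\frac12 .$$
*With known variance, in contrast,*
$$\mathbf R[\mathbf B[2],1]\le14\ \text{ for }\mathbf X,\qquad\qquad \mathbf r\big[1,1/(16n)\big]\le Cn^{-1/28}\ \text{ for }\mathbf X'.$$

The design $\mathbf X$ shows that the worst-case price in (iii) is exactly of order $\log n$. For this design, the loss is simply the prediction error on a subset of the rows. The design $\mathbf X'$ shows that the price can be polynomial in $n$ if the sparsity is not doubled. Both examples are far from ultra-high dimensional, and in both $\sigma$ is known up to a factor $1+o(1)$.

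## 5. Extensions

### 5.1. Multivariate regression

After vectorization, Theorem 2.1 applies to Schatten-$q$ balls of matrices. Parts (i) and (iii) of Proposition 4.1 apply to matrices of rank at most $k$, because their proofs only use scale invariance and the inclusion $\mathbf B[k]\pm\mathbf B[k]\subset\mathbf B[2k]$.

### 5.2. Several unknown variances

Suppose that the rows are split into $d$ known blocks, each with its own unknown standard deviation in $(0,\tau]$. Theorem 3.1(i) remains true if $\alpha\le(16n)^{-d}$; see the remark in Appendix C.1.

## Appendix A. Three general lemmas

Let $E$ be the quotient of $\mathbb R^p$ by the kernel of $\|\cdot\|$. It is a finite-dimensional normed space, and we regard estimators as taking values in $E$. All balls are closed.

### A.1. Reduction to finite priors

We use the following form of the minimax theorem [16, 22]. Consider a dominated family of laws on $\mathbb R^n$, a compact metric decision space, and a loss with values in $[0,1]$ that is lower semicontinuous in the decision. Then the minimax risk over randomized rules is attained, and it equals the supremum of the Bayes risks over finitely supported priors.

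**Lemma A.1.** *Let $\mathcal P\subset\mathbb R^p\times(0,\infty)$, and let $\rho(\beta)\in[0,\infty)$ be given radii. Suppose that for each finitely supported prior on $\mathcal P$, some estimator satisfies $\|\widehat\beta-\beta\|>\rho(\beta)$ with overall probability at most $\delta$. Then a single estimator does so under each $(\beta,\sigma)\in\mathcal P$.*

*Proof.* Take the one-point compactification of $E$ as decision space. The loss is the indicator of the complement of a compact ball, so it is lower semicontinuous. The decision $\infty$ has loss one and can be replaced by $0$. ∎

For a finite prior, the collection of subsets of its support that fit in a ball of radius $r$ does not change when $r$ is slightly increased. Lemma A.1 therefore also shows that the infimum defining $\mathbf r[k,\alpha]$ is attained.

We will often use the following construction. Given a finite prior on pairs $(\beta,s)$, where $s$ is the variance, draw $(\beta,s)$ and then $Y\sim\mathcal N(\mathbf X\beta,sI_n)$. Then draw $(\beta',s')$ from the posterior, independently of $(\beta,s)$ given $Y$. We call $(Y,\beta,s,\beta',s')$ a *replica pair*, and we set
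$$D=\beta-\beta',\qquad\Delta=s-s'.$$
The triples $(Y,\beta,s)$ and $(Y,\beta',s')$ have the same law.

### A.2. An upper bound on the variance can be dispensed with

The next lemma combines Gaussian smoothing with Lepski's method [17].

**Lemma A.2.** *Let $\Theta\subset\mathbb R^p$, let $\rho:(0,\infty)\to[0,\infty)$ be non-decreasing, and let $\delta\le1/12$. Suppose that for each $\tau>0$ an estimator $\widetilde\beta_\tau$ satisfies $\mathbb P_{\beta,\sigma}(\|\widetilde\beta_\tau-\beta\|>\rho(\tau))\le\delta$ for all $\beta\in\Theta$ and $\sigma\le\tau$. Then some estimator satisfies, for all $\beta\in\Theta$, $\sigma>0$ and $t\ge1$,*
$$\mathbb P_{\beta,\sigma}\big(\|\widehat\beta-\beta\|>2\rho(16t\sigma)\big)\le2\sqrt\delta\,e^{-t^2}.$$

*Proof.* Let $\tau$ range over $2^{\mathbb Z}$. Let $Q_\tau(y,\cdot)$ be the law of $\widetilde\beta_\tau(y+\tau\omega/2)$, where $\omega\sim\mathcal N(0,I_n)$. Define
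$$K_\tau(y)=\big\{b\in E:\ Q_\tau\big(y,\mathrm{Ball}(b,\rho(\tau))\big)\ge2/3\big\},\qquad L_\tau(y)=\bigcap_{\tau'\ge\tau}K_{\tau'}(y).$$
The set $K_\tau(y)$ is closed and has diameter at most $2\rho(\tau)$. The sets $L_\tau(y)$ are thus compact and nested, so the non-empty ones have a common point. Let $\widehat\beta(y)$ be such a point, or $0$ if all are empty. The choice can be made measurably, because a Borel set with compact sections has a Borel projection and a Borel selector [14, Theorem 18.18].

Fix $\beta\in\Theta$ and $\tau\ge2\sigma$, and put $g(y)=1-Q_\tau(y,\mathrm{Ball}(\beta,\rho(\tau)))$. Since $\sigma^2+\tau^2/4\le\tau^2$, we have $\mathbb Eg(Y)\le\delta$. The total variation distance between $\mathcal N(y,\tau^2I_n/4)$ and $\mathcal N(y',\tau^2I_n/4)$ is at most $\|y-y'\|_2/\tau$, so $g$ is $\tau^{-1}$-Lipschitz. Markov's inequality and Gaussian concentration give
$$\mathbb P\big(\beta\notin K_\tau(Y)\big)=\mathbb P\big(g(Y)>1/3\big)\le3\delta\wedge e^{-\tau^2/(32\sigma^2)}\le\sqrt{3\delta}\,e^{-\tau^2/(64\sigma^2)}.$$

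Let $\tau_0$ be the element of $2^{\mathbb Z}$ in $[8t\sigma,16t\sigma)$. Summing over $\tau\ge\tau_0$, we find that $\beta\in L_{\tau_0}(Y)$ except with probability at most $\sqrt{3\delta}\sum_{i\ge0}e^{-4^it^2}\le2\sqrt\delta e^{-t^2}$. On that event, $\|\widehat\beta-\beta\|\le2\rho(\tau_0)$. ∎

### A.3. Raising the confidence when the variance is known

This lemma is classical [18, 19].

**Lemma A.3.** *Let $N=2m-1$. Suppose that, at noise level $\sqrt N\sigma$ and for each $\beta$, an estimator has error at most $\psi(\beta)$ with probability at least $1-\alpha$. Then, at noise level $\sigma$, some estimator has error at most $3\psi(\beta)$ with probability at least $1-(4\alpha)^m$.*

*Proof.* Let $\omega_1,\dots,\omega_N$ be independent standard Gaussian vectors with average $\bar\omega$. The vectors $Y+\sqrt N\sigma(\omega_i-\bar\omega)$ are independent with law $\mathcal N(\mathbf X\beta,N\sigma^2I_n)$. Apply the estimator to each of them. Among the $N$ outputs, select the center of the smallest ball that is centered at an output and contains $m$ outputs.

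With probability at least $1-(4\alpha)^m$, at least $m$ outputs lie within $\psi(\beta)$ of $\beta$. The selected ball then has radius at most $2\psi(\beta)$ and contains one of these outputs. ∎

## Appendix B. Proof of Theorem 2.1

We may assume that the minimax risks are finite. Adding noise shows that $\mathbf R[\Theta,\sigma]$ is non-decreasing in $\sigma$. For $A\ge1$ we have $\Theta\subset A\Theta$, so
$$\mathbf R[\Theta,A\sigma]\le\mathbf R[A\Theta,A\sigma]=A^2\,\mathbf R[\Theta,\sigma].\tag{B.1}$$
The main step is the following lemma.

**Lemma B.1.** *There is a constant $C_q'$ such that, for every finite prior on $\Theta\times(0,1]$, the replica pair satisfies*
$$\mathbb P\big(\|D\|>C_q'\,\mathbf R[\Theta,1]^{1/2}\big)\le1/12 .$$

To deduce the theorem, note that $\beta'$ is a randomized estimator of $\beta$. Apply Lemmas B.1 and A.1 to the $q$-convex set $\Theta/\tau$ and rescale. This gives the hypothesis of Lemma A.2 with $\rho(\tau)=C_q'\mathbf R[\Theta,\tau]^{1/2}$ and $\delta=1/12$. Lemma A.2 and (B.1) yield the deviation bound, and integrating it yields the risk bound.

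It remains to prove Lemma B.1. Set $\alpha=1/400$ and $\lambda=8/\alpha$. Choose $\Delta_*\ge0$ such that
$$\mathbb P(|\Delta|>\Delta_*)\le\alpha\le\mathbb P(|\Delta|\ge\Delta_*).$$

### B.1. An auxiliary observation whose variance is hidden

The following objects are mutually independent, and independent of the replica pair:

- the points $(a_l)$ of a Poisson process on $(0,1]$ with intensity $2\lambda\,da/a$;
- independent copies $(Y_l,\beta_l^+,s_l^+,\beta_l^-,s_l^-)$ of the replica pair;
- independent uniform signs $(\eta_l)$.

Define
$$Z=\sum_la_lY_l,\qquad B=\sum_la_l\beta_l^{\eta_l},\qquad S=\sum_la_l^2s_l^{\eta_l}.$$
These series converge almost surely because $\mathbb E\sum_la_l<\infty$. Each triple $(Y_l,\beta_l^{\eta_l},s_l^{\eta_l})$ has the law of $(Y,\beta,s)$. Hence, given $(a_l,\beta_l^{\eta_l},s_l^{\eta_l})_l$, the vector $Z$ has law $\mathcal N(\mathbf XB,SI_n)$.

Let $\mathcal G$ be the $\sigma$-field generated by the points and the copies, without the signs. The vector $Z$ is $\mathcal G$-measurable. For $h\in\mathbb R$, let $\nu_h$ be the conditional law of $S+h$ given $\mathcal G$.

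**Lemma B.2.** *There is a numerical constant $\kappa\in(0,1]$ such that $\mathbb E\,\mathrm{TV}(\nu_0,\nu_h)\le\alpha$ whenever $|h|\le\kappa\Delta_*$.*

*Proof.* We may assume $\Delta_*>0$. With $\Delta_l=s_l^+-s_l^-$, the variable $S$ equals $\frac12\sum_l\eta_la_l^2\Delta_l$ plus a $\mathcal G$-measurable term.

Put $x_l=a_l^2|\Delta_l|/\Delta_*$, and let $I$ be the set of indices with $|\Delta_l|\ge\Delta_*$ and $x_l\le1$. The points $a_l^2$ have intensity $\lambda\,du/u$ on $(0,1]$, and $du/u$ is invariant under dilations. Therefore $(x_l)_{l\in I}$ is a Poisson process on $(0,1]$ with intensity $\lambda'dx/x$, where
$$\lambda'=\lambda\,\mathbb P(|\Delta|\ge\Delta_*)\in[8,\lambda].$$

Let $T=\sum_{l\in I}\eta_l\,\mathrm{sign}(\Delta_l)\,x_l$. Given $\mathcal G$, the variable $S$ is the sum of $\Delta_*T/2$ and an independent term. Convolution decreases total variation, so it suffices to compare the conditional laws of $T$ and $T+h'$, where $h'=2h/\Delta_*$.

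The conditional characteristic function of $T$ is $\chi(\xi)=\prod_{l\in I}\cos(\xi x_l)$. By the exponential formula for Poisson processes,
$$\mathbb E\,\chi(\xi)^2=\exp\Big(-\lambda'\int_0^{|\xi|}\frac{\sin^2u}{u}\,du\Big)\le1\wedge\Big(\frac e{|\xi|}\Big)^4 .$$
Here we used $\int_1^xu^{-1}\sin^2u\,du\ge(\log x-1)/2$ for $x\ge1$. It follows that $\mathbb E\int(1+\xi^2)\chi(\xi)^2d\xi\le C$. By Plancherel's theorem, $T$ almost surely has a conditional density $g$ with a weak derivative satisfying $\mathbb E\|g'\|_{L^2}^2\le C$. Moreover, $\mathbb ET^2=\lambda'/2\le\lambda/2$.

Let $|h'|\le1$ and $L>0$. Applying the Cauchy–Schwarz inequality on $[-L-1,L+1]$ gives
$$\|g-g(\cdot-h')\|_{L^1}\le\sqrt{2L+2}\,|h'|\,\|g'\|_{L^2}+2\,\mathbb P(|T|>L\mid\mathcal G).$$
The expectation of the right-hand side is at most $C\sqrt{L+1}\,|h'|+\lambda/L^2$. Choose $L$ large and then $\kappa$ small, both in terms of $\alpha$ only. ∎

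Let $\omega\sim\mathcal N(0,I_n)$ be independent of everything else. Let $\mathcal H$ be generated by $\mathcal G$, $\omega$ and the original replica pair. Given $\mathcal H$, the law of $S$ is still $\nu_0$. Consequently, if $\mathcal A\subset\mathbb R$ is an $\mathcal H$-measurable random set and $h$ is a function of the original replica pair with $|h|\le\kappa\Delta_*$, then
$$\mathbb P(S+h\in\mathcal A)\le\mathbb P(S\in\mathcal A)+\alpha.\tag{B.2}$$

### B.2. Proof of Lemma B.1

Define $A$ by $A^q=1+2\lambda/(q\alpha)$. Since $\mathbb E\sum_la_l^q=2\lambda/q$, the event $\Omega_0=\{1+\sum_la_l^q\le A^q\}$ has probability at least $1-\alpha$. The set $\Theta$ is closed and $q$-convex, so on $\Omega_0$, for every $a\in[0,1]$,
$$B+a\beta\in A\Theta\qquad\text{and}\qquad S+a^2s\le A^q\le A^2 .$$
The same holds with $(\beta',s')$ in place of $(\beta,s)$.

Fix $r>\mathbf R[\Theta,1]^{1/2}$. By (B.1), some estimator $f$ has risk at most $A^2r^2$ on $A\Theta$ at noise level $A$. By Jensen's inequality, we may take $f$ non-randomized. For $z\in\mathbb R^n$ and $v\in\mathbb R$, set
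$$F(z,v)=f\big(z+\sqrt{(A^2-v)_+}\;\omega\big),\qquad H(v)=F(Z,v),\qquad\rho=Ar/\sqrt\alpha .$$

Condition on $(a_l,\beta_l^{\eta_l},s_l^{\eta_l})_l$ and on $(\beta,s)$. On $\Omega_0$, the argument of $f$ in $F(Z+aY,S+a^2s)$ has law $\mathcal N(\mathbf X(B+a\beta),A^2I_n)$. Markov's inequality gives
$$\mathbb P\big(\|F(Z+aY,S+a^2s)-B-a\beta\|>\rho\big)\le2\alpha ,$$
and likewise for $(\beta',s')$. For $a=0$, this says that $H(S)$ is close to $B$. We can thus eliminate $B$:
$$\mathbb P\big(\|F(Z+aY,S+a^2s)-H(S)-a\beta\|>2\rho\big)\le4\alpha,\tag{B.3}$$
$$\mathbb P\big(\|F(Z+aY,S+a^2s')-H(S)-a\beta'\|>2\rho\big)\le4\alpha.\tag{B.4}$$
The signs now enter only through $S$, so both events have the form required in (B.2).

Let $\Omega_1=\{|\Delta|\le\Delta_*\}$ and assume $a^2\le\kappa$. Apply (B.2) to (B.4) with $h=a^2\Delta\mathbf 1_{\Omega_1}$. Since $\Delta+s'=s$, we obtain
$$\mathbb P\big(\Omega_1,\ \|F(Z+aY,S+a^2s)-H(S+a^2\Delta)-a\beta'\|>2\rho\big)\le5\alpha .$$
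Together with (B.3), this gives
$$\mathbb P\big(\Omega_1,\ \|H(S+a^2\Delta)-H(S)-aD\|>4\rho\big)\le9\alpha.\tag{B.5}$$

We use (B.5) three times: with $a^2=\kappa$, with $a^2=\kappa/2$, and with $a^2=\kappa/2$ after shifting $S$ by $\kappa\Delta\mathbf 1_{\Omega_1}/2$ through (B.2). Outside an event of probability at most $(1+9+9+10)\alpha\le1/12$, the three vectors
$$H(S+\kappa\Delta)-H(S)-\sqrt\kappa\,D,$$
$$H(S+\kappa\Delta/2)-H(S)-\sqrt{\kappa/2}\,D,\qquad H(S+\kappa\Delta)-H(S+\kappa\Delta/2)-\sqrt{\kappa/2}\,D$$
have norm at most $4\rho$. Subtracting the last two from the first yields
$$(\sqrt2-1)\sqrt\kappa\,\|D\|\le12\rho=12Ar/\sqrt\alpha .$$
The constant $A$ depends only on $q$. Letting $r$ decrease to $\mathbf R[\Theta,1]^{1/2}$ completes the proof. ∎

## Appendix C. Proofs of Theorem 3.1 and Proposition 4.1

### C.1. Exchanging the variances of two replica pairs

**Lemma C.1.** *Let $\psi,\varphi:\mathbb R^p\to[0,\infty]$ satisfy $\psi(\beta\pm\beta')\le\varphi(\beta)\vee\varphi(\beta')$, and let $\alpha'>0$. Suppose that $\mathbb P_{\beta,2}(\|f-\beta\|>\psi(\beta))\le\alpha'$ for all $\beta$. Then some estimator satisfies, for all $\beta$ and all $\sigma\le1$,*
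$$\mathbb P_{\beta,\sigma}\big(\|\widetilde\beta-\beta\|>2\varphi(\beta)\big)\le7(n\alpha')^{1/4}.$$

*Proof.* Put $\delta=\sqrt{8n\alpha'}$. We may assume $\delta<1$.

Add standard Gaussian noise to the data, so that the variance $s$ lies in $(1,2]$. Let $\bar s$ be $s$ rounded up to the grid $\{1+i/n:1\le i\le n\}$. The density of $\mathcal N(0,sI_n)$ is at most $(\bar s/s)^{n/2}\le2$ times that of $\mathcal N(0,\bar sI_n)$. It is thus enough to obtain the error probability $2\sqrt\delta$ for variances in the grid. By Lemma A.1, we may work under a finite prior on which $\varphi$ is finite.

Call a replica pair *far* if $\|D\|>2\{\varphi(\beta)\vee\varphi(\beta')\}$. Take two independent replica pairs, indexed by $1$ and $2$, and an independent $\omega\sim\mathcal N(0,I_n)$. Set $F(z,v)=f(z+\sqrt{4-v}\,\omega)$. If $f$ is randomized, use the same independent seed in all evaluations. Let $\mu$ be the largest value of $\varphi$ at $\beta_1,\beta_1',\beta_2,\beta_2'$. With probability at least $1-4\alpha'$, for both signs,
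$$\|F(Y_1\pm Y_2,\,s_1+s_2')-(\beta_1\pm\beta_2')\|\le\mu,\qquad\|F(Y_1\pm Y_2,\,s_1'+s_2)-(\beta_1'\pm\beta_2)\|\le\mu .$$

If in addition $\Delta_1=\Delta_2$, then $s_1+s_2'=s_1'+s_2$, and the two evaluations of $F$ coincide. Hence $\|D_1\pm D_2\|\le2\mu$, so $\|D_1\|\vee\|D_2\|\le2\mu$. The pair at which $\mu$ is attained is then not far. By independence,
$$\sum_x\mathbb P(\text{far},\ \Delta=x)^2\le4\alpha' .$$
Since $\Delta$ takes fewer than $2n$ values, the Cauchy–Schwarz inequality gives $\mathbb P(\text{far})\le\delta$.

Let $u(Y)$ be a posterior quantile of $\varphi(\beta)$ such that
$$\mathbb P\big(\varphi(\beta)<u(Y)\mid Y\big)\le\sqrt\delta\le\mathbb P\big(\varphi(\beta)\le u(Y)\mid Y\big).$$
Draw $\widetilde\beta$ from the posterior conditioned on $\{\varphi\le u(Y)\}$. Its law has density at most $\delta^{-1/2}$ with respect to the posterior. Therefore $\|\widetilde\beta-\beta\|>2\{\varphi(\beta)\vee\varphi(\widetilde\beta)\}$ has probability at most $\sqrt\delta$. Moreover, $\varphi(\widetilde\beta)>\varphi(\beta)$ has probability at most $\sqrt\delta$. ∎

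*Remark.* With $d$ blocks of rows, apply the same argument to the vector of variances, adding noise block by block. The density ratio is still at most $2$, and $\Delta$ takes fewer than $(2n)^d$ values. The bound becomes $4\{4(2n)^d\alpha'\}^{1/4}$. This is at most $\alpha^2/4$ when $\alpha'=\alpha^{13}$ and $\alpha\le(16n)^{-d}$, so the proof below gives the claim of Section 5.2.

### C.2. Proof of Theorem 3.1

Apply Lemma A.3 with $m=26$. At noise level $2\tau$, we obtain an estimator with error at most $3\psi(\beta,2\sqrt{51}\,\tau)$, except with probability $(4\alpha)^{26}\le\alpha^{13}$. After rescaling by $\tau$, Lemma C.1 gives the error bound $6\varphi(\beta,15\tau)$, except with probability
$$7(n\alpha^{13})^{1/4}\le\tfrac72\alpha^3\le\alpha^2/4 .$$
This proves (i). If $\widehat\sigma\in[\sigma/2,2\sigma]$, then $\widehat\tau$ is one of the three elements of $2^{\mathbb Z}$ in $[\sigma,8\sigma)$. A union bound proves (ii). ∎

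### C.3. Proof of Proposition 4.1

Let $\psi(\beta,\sigma)=\sigma\mathbf r[2k,\alpha]$ on $\mathbf B[2k]$ and $\varphi(\beta,\sigma)=\sigma\mathbf r[2k,\alpha]$ on $\mathbf B[k]$, both being infinite elsewhere. Theorem 3.1(i) provides estimators $\widetilde\beta_{k,\tau}$. For $\beta_0\in\mathbf B[k]$ and $\sigma\le\tau$, their error is at most $\rho_k(\tau)=90\tau\,\mathbf r[2k,\alpha]$, except with probability $\alpha^2/4$.

**(i)** Apply Lemma A.2 with $\delta=\alpha^2/4$.

**(ii)** Let $\widehat\sigma^2=n^{-1}\min_{\beta\in\mathbf B[k^*]}\|Y-\mathbf X\beta\|_2^2$. By [15, Lemma 1], each of the events
$$\chi_d^2\ge d+2\sqrt{dx}+2x\qquad\text{and}\qquad\chi_d^2\le d-2\sqrt{dx}$$
has probability at most $e^{-x}$. Since $n\widehat\sigma^2\le\sigma^2\|\varepsilon\|_2^2$, we get $\mathbb P(\widehat\sigma>2\sigma)\le e^{-n/2}$.

For each of the spaces forming $\mathbf B[k^*]$, the residual sum of squares is stochastically larger than $\sigma^2\chi_d^2$ for some $d\in[3n/4,n]$. It falls below $n\sigma^2/4$ with probability at most $e^{-n/16}$. Hence $\widehat\sigma\in[\sigma/2,2\sigma]$ except with probability $2e^{-n/32}$.

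Define $\widehat\tau$ as in Theorem 3.1. Let $\widehat k$ be the smallest $j\le k^*$ such that
$$\|\widetilde\beta_{j,\widehat\tau}-\widetilde\beta_{j',\widehat\tau}\|\le2\rho_{j'}(\widehat\tau)\qquad\text{for all }j\le j'\le k^*.$$
Except with a further probability $3n\alpha^2/4\le\alpha$, each $\widetilde\beta_{j,\widehat\tau}$ with $k\le j\le k^*$ lies within $\rho_j(\widehat\tau)$ of $\beta_0$. Then $\widehat k\le k$ and $\|\widetilde\beta_{\widehat k,\widehat\tau}-\beta_0\|\le3\rho_k(8\sigma)$.

**(iii)** Markov's inequality gives $\mathbf r[2k,1/8]^2\le8\,\mathbf R[\mathbf B[2k],1]$. Lemma A.3 with $m=\lceil\log_2(16n)\rceil$ then gives
$$\mathbf r[2k,1/(16n)]^2\le C\log(2n)\,\mathbf R[\mathbf B[2k],1].$$
Integrate the bound in (i) to conclude. ∎

## Appendix D. Proof of Proposition 4.2

Each column of the design will carry a label $j$, which is encoded in the Euclidean norm of the column. A statistician who knows $\sigma$ can read this norm. For one who does not, it is masked by a small change in the variance.

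Let $m$ be a large integer. All asymptotic notation refers to $m\to\infty$. Set
$$M=\lfloor m^{1/200}\rfloor,\quad b^2=\tfrac12\log M,\quad\Lambda=m^{2/3},\quad\gamma=\Lambda/m,\quad\delta=m^{-1/7},\quad N=\lceil e^{13b^2\Lambda}\rceil,\quad p=MN.$$
We take $n=M+1+2m$. The other large values of $n$ are reached by adding at most two zero rows.

### D.1. The designs

**Lemma D.1.** *Let $\zeta=M^{-12}/100$. There are $z_1,\dots,z_M\in[0,1]$, at mutual distance at least $M^{-6}/4$, with the following property. For all $t\ge0$ and $y\in\mathbb R$, at most two indices $j$ satisfy $\min_i|z_j+tz_i-y|\le\zeta$.*

*Proof.* For distinct $j_1,j_2,j_3$ and arbitrary $i_1,i_2,i_3$, consider the polynomial
$$Q(z)=(z_{j_2}-z_{j_1})(z_{i_3}-z_{i_1})-(z_{j_3}-z_{j_1})(z_{i_2}-z_{i_1}).$$
By unique factorization, $Q$ vanishes identically only if $i_1=i_2=i_3$ or $(i_1,i_2,i_3)=(j_1,j_2,j_3)$.

Draw the $z_j$ independently and uniformly from $\{1/G,2/G,\dots,1\}$, where $G=4M^6$. A non-zero polynomial of degree at most two vanishes with probability at most $2/G$. So with positive probability the $z_j$ are distinct and no non-zero $Q$ vanishes. In that case $|Q(z)|\ge G^{-2}>4\zeta$ for every non-zero $Q$.

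Suppose that $|z_{j_r}+tz_{i_r}-y|\le\zeta$ for $r=1,2,3$, with distinct $j_r$. Then $|Q(z)|\le4\zeta$, so we are in one of the two degenerate cases. Both imply $|z_{j_1}-z_{j_2}|\le2\zeta<1/G$, a contradiction. ∎

For $j\le M$ and $l\le N$, draw independently
$$u_{jl}\sim\mathcal N\big(0,\gamma(1+z_j)I_m\big),\qquad w_{jl}\sim\mathcal N\big(0,\gamma(2+z_j)I_m\big),$$
and set $g_{jl}=(u_{jl},w_{jl})$. Since $\log p=o(m\delta^2)$, Bernstein's inequality shows that the following holds with probability $1-o(1)$.

**(G)** The quantities $\|u_{jl}\|_2^2-\Lambda(1+z_j)$ and $\|w_{jl}\|_2^2-\Lambda(2+z_j)$, and all inner products between distinct $u$'s or between distinct $w$'s, are at most $\delta\Lambda$ in absolute value.

Set $\sigma_j^2=1-b^2\gamma z_j$ and $P_j=N^{-1}\sum_l\mathcal N(bg_{jl},\sigma_j^2I_{2m})$. The expectation of $P_j$ is
$$P_*=\mathcal N\big(0,(1+b^2\gamma)I_m\big)\otimes\mathcal N\big(0,(1+2b^2\gamma)I_m\big),$$
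which does not depend on $j$.

For a scalar $x\sim\mathcal N(0,v)$, a direct computation gives $1+\mathbb E\chi^2\big(\mathcal N(x,s),\mathcal N(0,v+s)\big)=1+v/s$. As the $N$ components of $P_j$ are independent,
$$\mathbb E\,\chi^2(P_j,P_*)\le N^{-1}(1+6b^2\gamma)^{2m}\le e^{-b^2\Lambda}.$$
We can therefore fix a realization that satisfies (G) and $M^{-1}\sum_j\mathrm{TV}(P_j,P_*)=o(1)$.

Column $(j,l)$ of $\mathbf X$ is $(e_j,m,g_{jl})\in\mathbb R^M\times\mathbb R\times\mathbb R^{2m}$, and we call $j$ its label. The design $\mathbf X'$ is obtained by replacing $e_j$ with $0$. The seminorm is
$$\|\beta\|=\|\theta(\beta)\|_2,\qquad\text{where}\quad\theta_j(\beta)=\sum_l\beta_{jl}.$$

### D.2. Lower bound with unknown variance

Choose $(j,l)$ uniformly. Let $\beta_0$ have the single non-zero entry $b$ at $(j,l)$, and let $\sigma=\sigma_j$, which lies in $[1-n^{-1/4},1]$.

Replace $P_j$ by $P_*$ in the block of size $2m$, and replace $\sigma_j$ by $1$ in the other coordinates. This changes the joint law of $(j,Y)$ by $o(1)+O(\sqrt Mb^2\gamma)=o(1)$ in total variation. After the change, the only information on $j$ is an observation with law $\mathcal N(be_j,I_M)$ for $\mathbf X$, and there is none for $\mathbf X'$.

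By Fano's inequality, any guess of $j$ is then wrong with probability at least $1-(b^2/2+\log2)/\log M=3/4-o(1)$. An error smaller than $b/\sqrt2$ would identify $j$. Hence $\|\widehat\beta-\beta_0\|^2\ge(\log M)/4$ with probability at least $1/2$.

### D.3. Upper bounds with known variance

Let $\sigma=1$ and $\beta_0\in\mathbf B[2]$. Write $W=(W_u,W_w)$ for the block of $Y$ of size $2m$, and $\varepsilon_W=(\varepsilon_u,\varepsilon_w)$ for its noise. Let $\Omega$ be the event on which the following bounds hold.

- $|\varepsilon_{M+1}|\le\delta m$.
- Both $\|\varepsilon_u\|_2^2$ and $\|\varepsilon_w\|_2^2$ are within $\delta\Lambda$ of $m$.
- $|\langle\varepsilon_u,u_{jl}\rangle|\vee|\langle\varepsilon_w,w_{jl}\rangle|\le\delta\Lambda$ for the columns in the support of $\beta_0$.
- $|\langle\varepsilon_W,g_{jl}\rangle|\le Cb\Lambda$ for all columns.

Gaussian and chi-square tail bounds give $\mathbb P(\Omega)\ge1-m^{-2}$. Define
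$$T_1=Y_{M+1}/m,\qquad U=(\|W_u\|_2^2-m)/\Lambda,\qquad V=(\|W_w\|_2^2-m)/\Lambda .$$

**The design $\mathbf X'$.** Suppose that $\beta_0$ has a single coefficient $a$, with label $j$. On $\Omega$,
$$|T_1-a|\le\delta\qquad\text{and}\qquad|U-a^2(1+z_j)|\le\delta(1+|a|)^2 .$$
Let $\widehat\jmath$ minimize $|U/T_1^2-1-z_i|$ over $i$, and estimate $\theta(\beta_0)$ by $T_1e_{\widehat\jmath}$. If $|a|\ge\delta^{1/4}$, then $U/T_1^2=1+z_j+O(\delta^{1/2})$. Since $\delta^{1/2}=o(M^{-6})$, we get $\widehat\jmath=j$ and an error at most $\delta$. Otherwise the error is at most $3\delta^{1/4}$. This proves the bound on $\mathbf r[1,1/(16n)]$.

**The design $\mathbf X$.** We build a short list $\widehat J$ of labels without using the first $M$ observations.

Compute a least-squares fit of $W$ by two of the vectors $g_{jl}$. By (G), every $4$-sparse vector $v$ satisfies $\|\sum v_{jl}g_{jl}\|_2^2\ge\Lambda\|v\|_2^2$. On $\Omega$, the error $v$ of the fit thus satisfies $\Lambda\|v\|_2^2\le2Cb\Lambda\|v\|_1$, so $\|v\|_2\le C_0b$. The fit therefore uses every column whose true coefficient exceeds $C_0b$ in absolute value. Call such columns *large*.

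Set $T_2=V-U$ and $T_3=2U-V$. For a fitted column $g=(u,w)$, define $T_2^g$ and $T_3^g$ in the same way, after projecting $W_u$ onto $u^\perp$ and $W_w$ onto $w^\perp$. Let $\eta=C_1b^2\delta$, with $C_1$ a large constant. The list $\widehat J$ contains each label $j$ that meets one of three conditions.

1. It is the label of a fitted column.
2. For a fitted column $g$ and some $a$ with $1\le|a|\le C_0b$, the pair $(T_2^g,T_3^g)$ is within $\eta$ of $(a^2,a^2z_j)$ in each coordinate.
3. For some $i$, $a$ and $a'$ with $1\le|a|\le C_0b$ and $|a'|\le C_0b$, the triple $(T_1,T_2,T_3)$ is within $\eta$ of $(a+a',\ a^2+a'^2,\ a^2z_j+a'^2z_i)$ in each coordinate.

*On $\Omega$, the list contains the label of every coefficient of absolute value at least one.* Large columns are covered by condition 1. If there is no large column, expanding $U$ and $V$ with (G) verifies condition 3. If there is exactly one large column $g$, the projections remove it, and they change the squared norm of what remains by $O(b^2\delta^2\Lambda)$. This verifies condition 2.

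*The list always has at most eight elements.* Condition 1 gives at most two labels. For each $g$, condition 2 determines $z_j$ up to $O(\eta)=o(M^{-6})$, so it gives at most one label.

For condition 3, split the solutions into two classes according to the sign of $a-a'$. Because $(a-a')^2=2(a^2+a'^2)-(a+a')^2$, two solutions in the same class have coefficients that agree up to $O(\sqrt{b\eta})$. Fix one solution $(a_0,a_0')$ in a class. Every solution in that class satisfies
$$\big|z_j+(a_0'/a_0)^2z_i-T_3/a_0^2\big|=O(b\sqrt{b\eta})=O(b^{5/2}m^{-1/14})=o(\zeta).$$
By Lemma D.1, each class gives at most two labels.

Finally, estimate $\theta_j=\theta_j(\beta_0)$ by $Y_j$ when $j\in\widehat J$, and by soft thresholding $Y_j$ at level $\sqrt{2\log M}$ otherwise. The risk of soft thresholding at this level is at most $M^{-1}+\min(\theta_j^2,1+2\log M)$; see [8]. The list $\widehat J$ and the event $\Omega$ are independent of $Y_1,\dots,Y_M$, and $\sum_{j\notin\widehat J}\theta_j^2\le4$ on $\Omega$. The total risk is therefore at most
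$$8+1+4+2(1+2\log M)\,m^{-2}\le14 .\qquad∎$$
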